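\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{Step #1}}:}

\title{\Large\bf Systems of PDEs with Interconnected Obstacles without Monotonicity:
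Sharp Growth Classes and Uniqueness under a One-Sided Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous viscosity solutions of a parabolic system with interconnected obstacles.
The drift and diffusion coefficients are Lipschitz and may depend on the mode, the switching
costs are non-negative without free loops, and the drivers are Lipschitz but not monotone. For a
diffusion common to all modes, Hamad\`ene, Mnif and Neffati proved uniqueness among functions of
polynomial growth. We prove it among the functions bounded by $\exp(C\rho\,\kappa(\rho))$, where
$\rho$ is a distance to the origin adapted to the growth of the diffusion and $\kappa$ is
non-decreasing with $\int^\infty dr/\kappa(r)=\infty$. If the operators are uniformly elliptic on
the scale of $\rho$, this integral condition is also necessary for uniqueness to hold for all
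data. In the same elliptic case, and for payoffs in this class, it is enough to bound the solution
from below. A bound from above is enough if the switching costs belong to the class as well, and
not in general.
\end{abstract}

\noindent\textbf{Keywords}: Interconnected obstacles; Viscosity solution; Optimal switching;
Non-monotone system; T\"acklind class; Widder's theorem; Weak Harnack inequality.

\section{Introduction}

This paper asks how much has to be known about the behaviour at infinity of a viscosity solution
$u=(u^i)_{i\in\mi}$, $\mi:=\{1,\dots,m\}$, of the following system in order to determine it: for
$i\in\mi$ and $(t,x)\in[0,T)\times\R^k$,
\begin{equation}\label{sys}
\begin{cases}
\min\big\{u^i-\MM_iu\ ;\ -\partial_tu^i-\LL_iu^i-f_i(t,x,u,\sigma_i^\top D_xu^i)\big\}=0,\\
u^i(T,x)=h_i(x).
\end{cases}
\end{equation}
The obstacles and the operators are
\[
\MM_iu:=\max_{j\neq i}\{u^j-g_{ij}(t,x)\},\qquad
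\LL_i\phi:=b_i(t,x)^\top D_x\phi+\tfrac12\mathrm{Tr}[(\sigma_i\sigma_i^\top)(t,x)D^2_{xx}\phi].
\]

System \eqref{sys} comes from optimal switching. A plant can be run in $m$ modes. In mode $i$ the
state follows the diffusion generated by $\LL_i$, the running and terminal payoffs are $f_i$ and
$h_i$, and a passage to mode $j$ costs $g_{ij}$. When $f_i$ depends on $(t,x)$ only, $u^i$ is the
best expected profit starting from mode $i$. Recursive utilities and model uncertainty lead to
drivers which also depend on $u$ and $D_xu^i$.

For a diffusion common to all modes, Hamad\`ene and Morlais \cite{HM} obtained a unique continuous
solution of polynomial growth under a monotonicity condition on $f_i$ with respect to the
components $u^j$, $j\ne i$. Hamad\`ene, Mnif and Neffati \cite{HMN} removed that condition, by
means of the result of Chassagneux, Elie and Kharroubi \cite{CEK} on reflected backward stochastic
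differential equations (BSDEs). They later added jumps, with a finite L\'evy measure in \cite{HMN2}
and with an infinite one, for bounded solutions, in \cite{HMN3}. Fully nonlinear systems with
Neumann conditions are studied in \cite{LO}. As far as we know, polynomial growth has remained the
largest uniqueness class available for \eqref{sys} without monotonicity.

Much more is known for a single linear equation. T\"acklind \cite{Ta} showed that the bound
$\exp(C|x|\kappa(|x|))$ defines a uniqueness class for the heat equation exactly when
\begin{equation}\label{T}
\int_1^\infty\frac{dr}{\kappa(r)}=\infty ,
\end{equation}
and Widder \cite{Wi} showed that non-negative solutions need no growth condition. Extensions to
other linear equations can be found in \cite{Ar,Gr,IM}. For semilinear systems without obstacles,
Barles, Buckdahn and Pardoux \cite{BBP} reached the growth $\exp(C\log^2|x|)$.

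We prove theorems of both types for \eqref{sys}. Suppose that $b_i,\sigma_i$ are Lipschitz in $x$,
that the costs are non-negative without free loops, and that $|\sigma_i|\le C(1+|x|)^\alpha$ with
$\alpha\in[0,1]$; the choice $\alpha=1$ is always possible. Let $\rho(x)$ be of order
$|x|^{1-\alpha}$ if $\alpha<1$ and of order $\log|x|$ if $\alpha=1$. For a non-decreasing function
$\kappa(r)\ge r$, let $\GG_\kappa$ be the class of functions bounded by
$\exp(C\rho\,\kappa(\rho))$. The Lipschitz constants of $f_i(t,x,y,z)$ may grow like
$\kappa(\rho)^2$ in $y$ and like $\kappa(\rho)$ in $z$. Under the precise assumptions of Section 2,
we obtain the following (Theorems \ref{main} and \ref{sharp}).
\begin{itemize}
\item[a)] If \eqref{T} holds, there is at most one solution in $\GG_\kappa$. No ellipticity is
needed.
\item[b)] Suppose moreover that $\sigma_i\sigma_i^\top\ge c(1+|x|)^{2\alpha}I$ and that $h_i$ and
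$f_i(\cdot,0,0)$ belong to $\GG_\kappa$. Then there is at most one solution whose negative part
is in $\GG_\kappa$, whatever its growth from above. If the costs are in $\GG_\kappa$, it is even
enough to bound one component from one side, either above or below.
\item[c)] For every family of operators which is elliptic in this sense, \eqref{T} is necessary.
It is the threshold for each of four growth rates taken separately: that of the solution, that of
the costs (for solutions bounded from above), and those of the two Lipschitz constants.
\end{itemize}
We also construct the solution when the payoffs are $\exp(o(\rho^2))$ and the Lipschitz constants
are $o(\rho^2)$ in $y$ and $O(\rho)$ in $z$. The main theorem of \cite{HMN} is thus extended in
both its existence and its uniqueness part. Jumps are not considered here.

The main novelty is b). The usual route to Widder's theorem is to iterate a Harnack inequality, as
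in \cite{IM}. For systems such inequalities are usually obtained under a cooperativity condition
(see \cite{BS} in the elliptic case), which is the monotonicity that we do not assume. Here one
component can absorb another, and the components cannot be added since their operators differ. We
obtain only a Harnack inequality with a remainder, which involves the supremum of the solution on
a larger cylinder. We eliminate this remainder by maximizing the solution against a weight which
is exponential inside a space-time cone and vanishes on its boundary. This choice of a point is
inspired by the proof of the Harnack inequality in \cite{KS} and by the doubling lemma of
\cite{PQS}. The proof of a) combines known ideas: the use of the no free loop condition in
\cite{IK,HM}, the inequality for a difference of solutions in \cite{BBP}, and the iteration over
dyadic balls in \cite{Gr}. For existence we freeze the unknown in the drivers, as in
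\cite{CEK,HMN}.

Section 2 contains the assumptions and the notion of solution. In Section 3 we reduce the
comparison of two solutions to a scalar inequality, and we construct a solution. Section 4 is
devoted to the main theorem, and Section 5 to the counterexamples.

\section{Preliminaries and notations}

Fix $T>0$ and integers $k,d\ge1$, $m\ge2$. For $y\in\R^m$ we put $|y|:=\max_i|y_i|$; the other
norms are Euclidean. We write $\jx:=(1+|x|^2)^{1/2}$, and $B_r$ is the open ball of $\R^k$ with
centre $0$ and radius $r$. The letters $c,C$ denote positive constants which may change from line
to line. The following four assumptions are in force throughout the paper.
\begin{itemize}
\item[\textbf{(H0)}] The functions $b_i:[0,T]\times\R^k\to\R^k$ and
$\sigma_i:[0,T]\times\R^k\to\R^{k\times d}$ are continuous, and Lipschitz in $x$ uniformly in $t$.
We fix $\alpha\in[0,1]$ such that $|\sigma_i(t,x)|\le C\jx^\alpha$ for all $i$.
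\item[\textbf{(H1)}] The functions $f_i:[0,T]\times\R^{k}\times\R^m\times\R^d\to\R$ are
continuous, and:
\begin{itemize}
\item[(i)] there are continuous functions $\ell,\nu\ge0$ on $\R^k$ such that
\[
|f_i(t,x,y,z)-f_i(t,x,y',z')|\le \ell(x)|y-y'|+\nu(x)|z-z'|;
\]
\item[(ii)] for each $R$ there is a modulus of continuity $\omega_R$ such that, for
$|x|,|x'|,|y|\le R$,
\[
|f_i(t,x,y,z)-f_i(t,x',y,z)|\le\omega_R\big(|x-x'|(1+|z|)\big).
\]
\end{itemize}
\item[\textbf{(H2)}] The costs $g_{ij}$, $i\ne j$, are continuous and non-negative on
$[0,T]\times\R^k$. There is no free loop: $g_{i_1i_2}+\dots+g_{i_{n-1}i_n}+g_{i_ni_1}>0$ at every
point, for all $n\geq2$ and all distinct $i_1,\dots,i_n$.
\item[\textbf{(H3)}] The functions $h_i$ are continuous and $h_i(x)\ge h_j(x)-g_{ij}(T,x)$ for
$j\ne i$.
\end{itemize}
The assumptions of \cite{HMN} imply (H0)--(H3) with $\alpha=1$. In that paper, moreover,
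$(b_i,\sigma_i)$ does not depend on $i$, the functions $\ell$ and $\nu$ are constant, and $h_i$,
$g_{ij}$, $f_i(\cdot,0,0)$ have polynomial growth.

Growth will be measured with the smooth function
\[
\rho(x):=1+\int_1^{\jx}r^{-\alpha}dr .
\]
Thus $\rho=\jx$ if $\alpha=0$ and $\rho=1+\log\jx$ if $\alpha=1$. We have
$D_x\rho=\jx^{-1-\alpha}x$, $|D^2_{xx}\rho|\le C\jx^{-1-\alpha}$ and $|b_i|\le C\jx$, and
\begin{equation}\label{rho}
\max\{\jx^{1-\alpha},1+\log\jx\}\le\rho\le\jx,\qquad
|\sigma_i^\top D_x\rho|\le C,\qquad |\LL_i\rho|\le C\rho .
\end{equation}

\begin{definition}
A \emph{gauge} is a non-decreasing $C^1$ function $\kappa$ on $[1,\infty)$ with $\kappa(r)\ge r$.
A scalar or vector function $w$ belongs to $\GG_\kappa$ if, for some $C$,
\[
|w(t,x)|\le\exp\big(C\rho(x)\,\kappa(\rho(x))\big)\quad\text{for all }(t,x).
\]
\end{definition}

The normalization $\kappa(r)\ge r$ has no effect on \eqref{T}: for a positive non-decreasing
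$\kappa$, the integrals of $1/\kappa(r)$ and $1/(\kappa(r)+r)$ converge together, by Cauchy's
condensation test. Every class $\GG_\kappa$ contains the functions of polynomial growth. The gauges
$r$ and $r\log(e+r)$ satisfy \eqref{T}, whereas $r\log^{1+\eps}(e+r)$ does not.

The next assumptions are used only when they are mentioned.
\begin{itemize}
\item[\textbf{(H4)}] $\nu\le C\rho$ and, as $|x|\to\infty$, $\ell=o(\rho^2)$ and
$\log\big(1+|h_i(x)|+\sup_t|f_i(t,x,0,0)|\big)=o(\rho^2)$ for all $i$.
\item[\textbf{(H$_\kappa$)}] $\nu+\sqrt\ell\le C\kappa(\rho)$.
\item[\textbf{(E)}] $(\sigma_i\sigma_i^\top)(t,x)\ge c\jx^{2\alpha}I$ for all $i,t,x$.
\end{itemize}
Note that (H4) implies (H$_\kappa$) for every gauge.

For a continuous function $\Gamma:(0,T]\times\R^k\to\R^m$, we call $(S_\Gamma)$ the system
\eqref{sys} in which the third argument of $f_i$ is replaced by $\Gamma(t,x)$. We set
\[
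E_i^\Gamma\phi:=-\partial_t\phi-\LL_i\phi-f_i(t,x,\Gamma(t,x),\sigma_i^\top D_x\phi).
\]

\begin{definition}\label{defvisc}
(i) A locally bounded function $u:(0,T]\times\R^k\to\R^m$ with upper (resp.\ lower) semicontinuous
components is a \emph{subsolution} (resp.\ \emph{supersolution}) of $(S_\Gamma)$ if, for each $i$:
\begin{itemize}
\item[a)] $u^i(T,\cdot)\le h_i$ (resp.\ $\ge h_i$);
\item[b)] $\min\{u^i-\MM_iu\,;\,E_i^\Gamma\phi\}\le0$ (resp.\ $\ge0$) at each point of
$(0,T)\times\R^k$ where $u^i-\phi$ has a local maximum (resp.\ minimum), for any $\phi\in C^{1,2}$.
\end{itemize}
(ii) A \emph{solution} of \eqref{sys} is a function $u\in C([0,T]\times\R^k;\R^m)$ which is a
subsolution and a supersolution of $(S_u)$.
\end{definition}

A solution also satisfies b) at $t=0$, as one sees by replacing $\phi$ with $\phi\pm\eps/t$. So
this is the notion used in \cite{HMN}. A supersolution satisfies $u^i\ge\MM_iu$ at every point $P$
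of $(0,T)\times\R^k$. Indeed, $\MM_iu$ is lower semicontinuous, and there are points $P_n\to P$
with $u^i(P_n)\to u^i(P)$ at which $u^i$ can be touched from below. Scalar differential
inequalities for non-smooth functions are always meant in the viscosity sense.

\section{Connection with a scalar differential inequality}

We begin with two consequences of the absence of free loops.

\begin{lemma}\label{loop}
Fix $(t,x)$, and let $y'\in\R^m$ satisfy $y'_i\ge\MM_iy'$ for all $i$.
\begin{itemize}
\item[i)] For any $y\in\R^m$, one of the indices which maximize $y_i-y'_i$ satisfies
$y_i>\MM_iy$.
\item[ii)] For any $\eps>0$ there is $y\in\R^m$ such that $y'_i<y_i<y'_i+\eps$ and $y_i>\MM_iy$
for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $i$ is a maximizing index and $y_i\le y_j-g_{ij}$ for some $j\ne i$, then
$y_j-y'_j\ge y_i-y'_i$, so $j$ is maximizing too. If this happened for every maximizing index, we
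could follow these indices until we close a loop. The cost of that loop would be at most $0$, in
contradiction with (H2).

ii) For small $\eta>0$ all loops have a positive cost for $g_{ij}-\eta$. Let $p_i$ be the least
cost, for $g_{ij}-\eta$, of a path from $i$ to $1$, with $p_1=0$. Then $p_i\le g_{ij}-\eta+p_j$.
Take $y_i=(1-s)y'_i-sp_i+\eps/2$ with $s>0$ small.
\end{proof}

Let us introduce the scalar operator
\[
\A\phi:=-\partial_t\phi-\max_{i\in\mi}\big\{\LL_i\phi+\nu|\sigma_i^\top D_x\phi|\big\}.
\]
It is positively homogeneous and $\A(\phi+\psi)\ge\A\phi+\A\psi$.

\begin{proposition}\label{kato}
Let $u$ be a subsolution of $(S_\Gamma)$ and $v$ a supersolution of $(S_{\Gamma'})$. Then
$w:=\max_i(u^i-v^i)$ satisfies $\A w\le\ell\,|\Gamma-\Gamma'|$ in $(0,T)\times\R^k$.
\end{proposition}

\begin{proof}
Let $w-\phi$ have a strict local maximum at $P_0=(t_0,x_0)$. By Lemma \ref{loop}-i) there is $i$
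such that $w=u^i-v^i$ and $u^i>\MM_iu$ at $P_0$. Put
\[
E\psi:=-\partial_t\psi-\LL_i\psi-f_i(t,x,\Gamma(P_0),\sigma_i^\top D_x\psi),\qquad
c_0:=\ell(x_0)|\Gamma-\Gamma'|(P_0).
\]
Choose $a$ with $\MM_iu(P_0)<a<u^i(P_0)$, and $N$ so large that $q(t):=a+N(t-t_0)$ satisfies
$Eq\le0$ near $P_0$. Let $\tilde u:=\max\{u^i,q\}$. By semicontinuity, $\MM_iu<q$ near $P_0$, and
$\tilde u-v^i-\phi$ has a strict local maximum at $P_0$. In particular, near $P_0$, we have
$u^i>\MM_iu$ wherever $\tilde u=u^i$. Hence, given $\eta>0$,
\begin{equation}\label{two}
E\tilde u\le\eta\quad\text{and}\quad Ev^i\ge-c_0-\eta\quad\text{in a neighbourhood of }P_0.
\end{equation}

The function $(\tilde u-\phi)(t,x)-v^i(t,x')-\frac n2|x-x'|^2$ has local maximum points
$(t_n,x_n,x'_n)\to(t_0,x_0,x_0)$ with $n|x_n-x'_n|^2\to0$. Put $p_n:=n(x_n-x_n')$. We apply the
parabolic theorem of sums \cite[Theorem 8.3]{CIL}, with time reversed; the one-sided bounds on the
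time derivatives that it requires follow from \eqref{two}. It gives an element $(a_n,p_n,X_n)$ of
the closed superjet of $\tilde u-\phi$ at $(t_n,x_n)$ and an element $(a_n,p_n,X'_n)$ of the closed
subjet of $v^i$ at $(t_n,x'_n)$, such that
$\xi^\top X_n\xi-\xi'^\top X'_n\xi'\le3n|\xi-\xi'|^2$ for all $\xi,\xi'\in\R^k$. We subtract the
two inequalities \eqref{two}, written for these jets. By (H0) and (H1), for some fixed $R$,
\begin{align*}
&\big(-\partial_t\phi-\LL_i\phi-\nu|\sigma_i^\top D_x\phi|\big)(t_n,x_n)\\
&\qquad\le c_0+2\eta+Cn|x_n-x'_n|^2+\omega_R\big(|x_n-x'_n|+Cn|x_n-x'_n|^2\big).
\end{align*}
Letting $n\to\infty$ and then $\eta\to0$, we get $\A\phi(P_0)\le c_0$.
\end{proof}

This inequality allows us to construct a solution.

\begin{proposition}\label{exist}
Assume (H4). For each $a\in(0,1]$, system \eqref{sys} has a solution such that
$|u|\le C e^{a\rho^2}$. If $\ell,\nu$ are bounded and $h_i$, $f_i(\cdot,0,0)$ have polynomial
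growth, it has a solution of polynomial growth.
\end{proposition}

\begin{proof}
It is enough to find a continuous solution on $(0,T]\times\R^k$. Indeed, we may extend the
coefficients to $t\in[-1,0]$ by their values at $t=0$ and apply that result on the longer interval.

\step{1} Weights. For $a\in(0,2]$ let $\Phi_a:=\exp(ae^{-\lambda t}\rho^2+N_a(T-t))$. By
\eqref{rho} and $\nu\le C\rho$,
\[
\A\Phi_a\ge\big((\lambda-C)ae^{-\lambda t}\rho^2+N_a\big)\Phi_a ,
\]
with $C$ independent of $a$ and of $\lambda\geq0$. Take $\lambda=C+1$. As $\ell=o(\rho^2)$, we can
choose $N_a\geq0$ so that $\Phi=\Phi_a$ satisfies
\begin{equation}\label{weight}
\A\Phi\ge(2\ell+1)\Phi .
\end{equation}
For the first assertion let $\Phi:=\Phi_a$ with $a\le1$. For the second one let
$\Phi:=e^{N(T-t)}\jx^q$, with $q$ and then $N$ large. In both cases \eqref{weight} holds,
$|h_i|+|f_i(\cdot,0,0)|\le C\Phi$, and $\Phi/\Phi_2\to0$ as $|x|\to\infty$, uniformly in $t$. Let
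$\mathbb B$ be the Banach space of continuous functions $\Gamma:(0,T]\times\R^k\to\R^m$ such that
$\|\Gamma\|:=\sup|\Gamma|/\Phi<\infty$.

Let $\Gamma,\Gamma'\in\mathbb B$. If $u$ is a subsolution of $(S_\Gamma)$, $v$ is a supersolution
of $(S_{\Gamma'})$ and both are $O(\Phi)$, then
\begin{equation}\label{comp}
w:=\max_i(u^i-v^i)\le\tfrac12\|\Gamma-\Gamma'\|\,\Phi .
\end{equation}
To see this, put $\phi:=\frac12\|\Gamma-\Gamma'\|\Phi+\eps\Phi_2+\eps/t$. If $w-\phi$ were positive
somewhere, it would reach its maximum in $(0,T)\times\R^k$. But $\A\phi>\ell|\Gamma-\Gamma'|$ by
\eqref{weight}, which contradicts Proposition \ref{kato}. It remains to let $\eps\to0$.

\step{2} Barriers. Fix $\Gamma\in\mathbb B$, and $A$ such that $|h_i|\le A\Phi(T,\cdot)$ and
$|f_i(\cdot,\Gamma,0)|\le A(1+\ell)\Phi$. By \eqref{weight},
$E_i^\Gamma(-A\Phi)\le0\le E_i^\Gamma(A\Phi)$. Since $g_{ij}\ge0$, the vector with all components
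equal to $A\Phi$ is a supersolution of $(S_\Gamma)$, and its opposite is a subsolution.

Next fix $x_0$ and $\eps>0$. Let $y$ be given by Lemma \ref{loop}-ii) at $(T,x_0)$ with
$y'=h(x_0)$. Take $\chi\in C_c^\infty(\R^{1+k};[0,1])$ with $\chi(T,x_0)=1$ and with a support so
small that, at its points with $t\le T$, we have $t>T/2$, $y_j-y_i\le g_{ij}(t,x)$ and
$y_i-2\eps\le h_i(x)\le y_i$. Set
\[
w_+^i:=\chi y_i+(1-\chi)A\Phi+N(T-t),\qquad w_-^i:=\chi(y_i-2\eps)-(1-\chi)A\Phi-N(T-t).
\]
For $N$ large, $E_i^\Gamma w^i_-\le0\le E_i^\Gamma w^i_+$ everywhere. Moreover
$w_+^j-w_+^i=\chi(y_j-y_i)\le g_{ij}$ and $w^i_-(T,\cdot)\le h_i\le w^i_+(T,\cdot)$. So $w_-$ is a
subsolution and $w_+$ is a supersolution.

\step{3} Perron's method for $(S_\Gamma)$. Let $\mathcal S$ be the set of subsolutions which are
$O(\Phi)$, and let $u$ be its componentwise supremum. Denote by $u^*$ and $u_*$ the upper and lower
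semicontinuous envelopes of $u$. By \eqref{comp} and Step 2, $|u|\le A\Phi$ and $w_-\le u\le w_+$.
Since $x_0$ and $\eps$ are arbitrary, $u^*(T,\cdot)=u_*(T,\cdot)=h$.

Suppose that $(u^i)^*-\phi$ has a strict local maximum at $P_0\in(0,T)\times\R^k$, and that
$(u^i)^*>\MM_iu^*$ at $P_0$. There are $w_n\in\mathcal S$ and local maximum points $P_n\to P_0$ of
$w_n^i-\phi$ such that $w^i_n(P_n)\to(u^i)^*(P_0)$. As
$\limsup\MM_iw_n(P_n)\le\MM_iu^*(P_0)$, we have $E_i^\Gamma\phi(P_n)\le0$ for large $n$, and so
$E_i^\Gamma\phi(P_0)\le0$. Thus $u^*\in\mathcal S$ and $u=u^*$.

We now show that $u_*$ is a supersolution. Raising one component raises the obstacles of the
others, and therefore preserves their subsolution inequalities. In particular, by (H3), replacing
$u^i$ with $\max\{u^i,\MM_iu\}$ gives an element of $\mathcal S$. Hence $u^i\ge\MM_iu$, and
$u^i_*\ge\MM_iu_*$. Suppose that $u^i_*-\phi$ has a local minimum, equal to $0$, at
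$P_0\in(0,T)\times\R^k$, and that $E_i^\Gamma\phi(P_0)<0$. For small $r$, the function
$\tilde\phi:=\phi+r^4/32-|P-P_0|^4$ satisfies $E_i^\Gamma\tilde\phi<0$ for $|P-P_0|\le r$, and
$\tilde\phi<u^i_*$ for $r/2\le|P-P_0|\le r$. Replacing $u^i$ with $\max\{u^i,\tilde\phi\}$ in this
ball gives an element of $\mathcal S$ which exceeds $u$ at some points near $P_0$. This is
impossible, so $u_*$ is a supersolution.

By \eqref{comp}, $u^*\le u_*$. Thus $\Theta(\Gamma):=u$ belongs to $\mathbb B$ and solves
$(S_\Gamma)$. By \eqref{comp} again,
$\|\Theta(\Gamma)-\Theta(\Gamma')\|\le\frac12\|\Gamma-\Gamma'\|$. The fixed point of $\Theta$ is
the required solution.
\end{proof}

\section{The main result: uniqueness under two-sided and one-sided bounds}

We first treat solutions which are bounded on both sides. We then show that, under (E), a bound on
one side produces a bound on the other.

\begin{proposition}\label{twosided}
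Let $\kappa$ be a gauge which satisfies \eqref{T}, assume (H$_\kappa$), and let $\delta\in[0,T)$.
If the restrictions of two solutions $u,v$ to $[\delta,T]\times\R^k$ belong to $\GG_\kappa$, then
these restrictions are equal.
\end{proposition}

\begin{proof}
Let $w:=|u-v|$. Proposition \ref{kato}, applied to $(u,v)$ and to $(v,u)$, gives $\A w\le\ell w$.
After multiplying $\kappa$ by a constant, we may suppose that $\nu\le\kappa(\rho)$,
$\ell\le\kappa(\rho)^2$ and $w\le e^{\rho\kappa(\rho)}$ for $t\ge\delta$. For $n\ge0$ put
\[
\Psi_n:=2^n\kappa(2^n),\qquad N_n(t):=\max\{w(t,x):\rho(x)\le2^n\}.
\]
Note that $\Psi_{n+1}\ge2\Psi_n\ge2$.

Fix $n\ge1$ and $t_1\in(\delta,T]$, and write $R:=2^n$, $K:=\kappa(R)\ge R$. On
$(\delta,t_1]\times\{\rho\le R\}$ consider
\[
\phi(t,x):=e^{C_0K^2(t_1-t)}\Big(N_n(t_1)+e^{RK+8K(\rho(x)-R)}+\frac{\eps}{t-\delta}\Big).
\]
By \eqref{rho}, we have $\A\phi>K^2\phi$ for a constant $C_0$ which does not depend on $n$, $t_1$
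or $\eps$. Moreover $w\le\phi$ if $t=t_1$ or $\rho=R$, and $w/\phi\to0$ uniformly as
$t\downarrow\delta$. If $\theta:=\sup w/\phi$ were larger than $1$, then $\theta\phi$ would touch
$w$ from above at an interior point. At that point $\theta\A\phi\le\ell w\le K^2\theta\phi$, a
contradiction. Hence $w\le\phi$. We let $\eps\to0$ and restrict to $\rho\le R/2$. This gives, for
$t>\delta$,
\[
N_{n-1}(t)\le e^{\Psi_n}\big(N_n(t_1)+e^{-3\Psi_n}\big)
\qquad\text{if }\ 0\le t_1-t\le\tau_n:=\frac{2^n}{C_0\kappa(2^n)} .
\]
For such $t$ it follows that
\begin{equation}\label{induc}
N_n(t_1)\le e^{-3\Psi_n}\quad\Longrightarrow\quad
N_{n-1}(t)\le2e^{-2\Psi_n}\le2e^{-4\Psi_{n-1}}\le e^{-3\Psi_{n-1}} .
\end{equation}

By \eqref{T}, $\sum\tau_n=\infty$. Given $t\in(\delta,T]$ and $n$, choose $n'>n$ with
$\tau_{n+1}+\dots+\tau_{n'}\ge T-t$. Starting from $N_{n'}(T)=0$ and applying \eqref{induc}
successively at the levels $n',\dots,n+1$, we obtain $N_n(t)\le e^{-3\Psi_n}$. Letting
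$n\to\infty$ gives $w(t,\cdot)=0$. The case $t=\delta$ follows by continuity.
\end{proof}

For the one-sided result we need the weak Harnack inequality and the local maximum principle of
Krylov and Safonov \cite{KS}. For viscosity solutions they are due to Wang \cite{Wa}; see also
\cite{IS}, and \cite{KST} for inequalities with first order terms. We state them with time
reversed. The particular choice of cylinders is immaterial, by the usual covering and chaining.
For $\Lambda\ge1$, let $\PP^+(X)$ and $\PP^-(X)$ be the maximum and the minimum of
$\mathrm{Tr}(aX)$ over the symmetric matrices $a$ with $\Lambda^{-1}I\le a\le\Lambda I$. Put
\[
\CC:=(-2,1)\times B_2,\qquad \CC':=(-\tfrac12,\tfrac12)\times B_1 .
\]

\begin{theorem}[see \cite{KS,Wa,KST}]\label{KS}
There are $p\in(0,1)$ and $C$, depending only on $k$ and $\Lambda$, such that the following holds
for every constant $F\ge0$ and all non-negative functions $w,W\in C(\overline{\CC})$.
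\begin{itemize}
\item[i)] If
\begin{equation}\label{super}
-\partial_sw-\PP^-(D^2w)+|Dw|\ge-F\quad\text{in }\CC,
\end{equation}
then $\|w\|_{L^p(\CC')}\le C\,(w(-1,\xi)+F)$ for all $|\xi|\le1$.
\item[ii)] If
\begin{equation}\label{sub}
-\partial_sW-\PP^+(D^2W)-|DW|\le F\quad\text{in }\CC,
\end{equation}
then $W(0,0)\le C\,(\|W\|_{L^p(\CC')}+F)$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{onesided}
Let $\kappa$ be a gauge. Assume (E) and (H$_\kappa$), and that $h_i$ and $f_i(\cdot,0,0)$ belong to
$\GG_\kappa$ for all $i$. Let $u$ be a solution of \eqref{sys} which satisfies one of the following
conditions:
\begin{itemize}
\item[(a)] $(u^i)^-\in\GG_\kappa$ for every $i$;
\item[(b)] all the costs $g_{ij}$ belong to $\GG_\kappa$ and, for at least one $i$, either
$(u^i)^+$ or $(u^i)^-$ belongs to $\GG_\kappa$.
\end{itemize}
Then for each $\delta\in(0,T)$ there is a constant $C_\delta$ such that
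\[
|u(t,x)|\le\exp\big(C_\delta\,\rho(x)\,\kappa(3\rho(x))\big)\quad\text{on }[\delta,T]\times\R^k .
\]
\end{proposition}

\begin{proof}
The obstacle constraints give $|u^i-u^j|\le\max\{g_{ij},g_{ji}\}$. So under (b) either (a) holds,
or
\begin{itemize}
\item[(b$'$)] all the $g_{ij}$ and all the $(u^i)^+$ belong to $\GG_\kappa$.
\end{itemize}
We may again suppose that $\nu\le\kappa(\rho)$ and $\ell\le\kappa(\rho)^2$. Fix $R\ge1$ and put
$K:=\kappa(3R)$. Let $G:=e^{CRK}$ be a bound, on $[0,T]\times\{\rho\le3R\}$, for $|h_i|$,
$|f_i(\cdot,0,0)|$ and the functions which appear in (a), or in (b$'$). Define
\[
S:=G+|u| .
\]
Apart from $K$ and $G$, no constant denoted by $c$, $C$, $c_1$, $C_1$, $\Lambda$, $\beta$ or $A$
below depends on $R$.

\step{1} A Harnack inequality with a remainder. For $r>0$ let
\[
\CC_r(t,x):=\big\{(t',x'):\ t-2r^2\le t'\le\min\{t+r^2,T\},\ |x'-x|\le2r\jx^\alpha\big\}.
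\]
We claim that there are $c_1\in(0,\frac14]$ and $C_1$ such that
\begin{equation}\label{harnack}
S(t,x)\le C_1\Big(S(t-r^2,\hat x)+r^2K^2\sup_{\CC_r(t,x)}S\Big)
\end{equation}
whenever $0<r\le c_1/K$, $\rho(x)\le2R$, $2r^2\le t\le T$ and $|\hat x-x|\le r\jx^\alpha$.

Since $r\le\frac14$, on $\CC_r(t,x)$ we have
\begin{equation}\label{osc}
\tfrac12\jx\le\langle x'\rangle\le\tfrac32\jx,\qquad|\rho(x')-\rho(x)|\le4r .
\end{equation}
In particular $\rho\le3R$ on this set, so that $|f_i(\cdot,u,z)|\le K^2S+K|z|$ there. We use the
variables $(s,\xi)$ defined by $t'=t+r^2s$, $x'=x+r\jx^\alpha\xi$, and multiply the equations by
$r^2$. The matrices of the second order terms become $\frac12\jx^{-2\alpha}\sigma_i\sigma_i^\top$.
By (H0), (E) and \eqref{osc}, their eigenvalues lie in a fixed interval $[\Lambda^{-1},\Lambda]$.
The first order terms, including those which come from $f_i$, are bounded by the norm of the
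gradient in $\xi$ multiplied by $Cr(\jx^{1-\alpha}+K)\le CrK$. This factor is at most $1$ if $c_1$
is small. The remaining terms are bounded by
\[
F:=r^2K^2\sup_{\CC_r(t,x)}S .
\]
Thus each $u^j$ satisfies \eqref{super} in the part of $\CC$ where $t'<T$. The function
$\max_ju^j$ satisfies \eqref{sub} in the same set. Indeed, by Lemma \ref{loop}-i) with $y'=0$, at
any point one of the largest components lies strictly above its obstacle, and a test function for
$\max_j u^j$ at that point is a test function for this component. Now set, for $j\in\mi$,
\[
\begin{array}{lll}
w_j:=u^j+2G,\quad& W:=\big(\max_iu^i-2G\big)^+\quad&\text{in case (a)},\\[1mm]
w_j:=2G-\max_iu^i,\quad& W:=\big(\max_i(-u^i)-2G\big)^+\quad&\text{in case (b$'$)}.
\end{array}
\]
In both cases $w_j$ satisfies \eqref{super} and $W$ satisfies \eqref{sub} for $t'<T$. Moreover, on
$\CC_r(t,x)$,
\begin{equation}\label{order}
G\le w_j\le2S,\qquad W\le\sum_jw_j,\qquad S\le W+3G .
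\end{equation}
In case (b$'$) the second inequality follows from $\max_iu^i-\min_iu^i\le G$. This is where the
growth of the costs is needed.

If $t+r^2>T$, we extend these functions to the whole cylinder. Since $|h_i|\le G$, there is
$\eps>0$ such that $W=0$ on $\CC_r(t,x)\cap\{t'\ge T-\eps\}$. We extend $W$ by $0$, and
\eqref{sub} holds in $\CC$. We replace $w_j$ by $\min\{w_j,N(T-t')\}$ for $t'\le T$ and by $0$ for
$t'>T$. Near $t'=T$ the new function equals $N(T-t')^+$, a non-increasing function of time alone.
It is therefore continuous and satisfies \eqref{super} in $\CC$. For $N$ large it is unchanged on
$\{t'\le T-\eps\}$. So the inequalities $W\le\sum_jw_j$, and $w_j\le2S$ for $t'\le T$, still hold.

Theorem \ref{KS} and \eqref{order} now give
\[
W(t,x)\le C\Big(\sum_j\|w_j\|_{L^p(\CC')}+F\Big)
\le C\Big(\sum_jw_j(t-r^2,\hat x)+F\Big)\le C\big(S(t-r^2,\hat x)+F\big).
\]
As $S(t,x)\le W(t,x)+3G$ and $G\le S(t-r^2,\hat x)$, this proves \eqref{harnack}.

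\step{2} Elimination of the remainder. Choose $\beta\ge1$, and then $A\ge1$, such that
\begin{equation}\label{choice}
C_1\big(e^{-\beta/120}+A^{-2}e^{\beta}\big)<1,\qquad A\ge\max\{1/c_1,1/\delta\}.
\end{equation}
Put $\mu:=AK$, $V:=4R/\delta$ and
\[
\zeta(t,x):=\min\big\{2R,\,V(t-\delta/2)\big\}-\rho(x),\qquad
\varphi(a):=\big(e^{\mu a^+}-1\big)^\beta .
\]
The function $S\varphi(\zeta)$ is continuous on $[0,T]\times\R^k$, is positive at $(T,0)$, and
vanishes outside $(\delta/2,T]\times\{\rho<2R\}$. Let $(t,x)$ be a point where it reaches its
maximum. We claim that $|x|\le1$.

Suppose that $|x|>1$, and set
\[
\zeta_0:=\zeta(t,x)>0,\qquad \eta:=\min\{\zeta_0,1/\mu\},\qquad r:=\eta/20,\qquad
\hat x:=x-r\jx^\alpha\frac{x}{|x|}.
\]
Since $r\le1/(20AK)$ and $K\ge R$, we have $r\le c_1/K$, $2r^2\le\delta/2$ and $Vr\le\frac14$. In
particular \eqref{harnack} applies. On the segment from $\hat x$ to $x$ we have
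$\frac9{10}|x|\le|x'|\le|x|$, so that the radial derivative
$|x'|\langle x'\rangle^{-1-\alpha}$ of $\rho$ is at least $\frac12\jx^{-\alpha}$. Hence
$\rho(\hat x)\le\rho(x)-r/2$. Using also \eqref{osc}, we get
\begin{equation}\label{moves}
\zeta(t-r^2,\hat x)\ge\zeta_0+\frac r2-Vr^2\ge\zeta_0+\frac{\eta}{80},\qquad
\inf_{\CC_r(t,x)}\zeta\ge\zeta_0-4r-2Vr^2\ge\zeta_0-\frac\eta4 .
\end{equation}
For $a>0$, the derivative $(\log\varphi)'(a)=\beta\mu/(1-e^{-\mu a})$ lies between
$\beta/\min\{a,1/\mu\}$ and twice this number. If $|a-\zeta_0|\le\eta/2$, then
$\min\{a,1/\mu\}\in[\eta/2,3\eta/2]$, and therefore
\[
\frac{2\beta}{3\eta}\le(\log\varphi)'(a)\le\frac{4\beta}{\eta}.
\]
Thus $\varphi(\zeta_0+\eta/80)\ge e^{\beta/120}\varphi(\zeta_0)$ and
$\varphi(\zeta_0-\eta/4)\ge e^{-\beta}\varphi(\zeta_0)$. By \eqref{moves} and the maximality of
$(t,x)$,
\[
S(t-r^2,\hat x)\le e^{-\beta/120}S(t,x),\qquad\sup_{\CC_r(t,x)}S\le e^\beta S(t,x).
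\]
As $rK\le1/A$, inequality \eqref{harnack} now contradicts \eqref{choice}. This proves the claim.

\step{3} Conclusion. On $[\delta,T]\times\{\rho\le R\}$ we have $\zeta\ge R$, and so
$\varphi(\zeta)\ge1$. On the other hand $\varphi(\zeta)\le e^{2\beta AKR}$ everywhere. By Step 2,
\[
|u|\le\Big(G+\max_{[0,T]\times\overline B_1}|u|\Big)e^{2\beta AKR}\le e^{C_\delta R\kappa(3R)}
\quad\text{on }[\delta,T]\times\{\rho\le R\}.
\]
Given $x$, we take $R=\rho(x)$.
\end{proof}

We can now state and prove our main theorem.

\begin{theorem}\label{main}
Assume (H0)--(H3), and let $\kappa$ be a gauge such that $\int_1^\infty dr/\kappa(r)=\infty$.
\begin{itemize}
\item[i)] Under (H4), system \eqref{sys} has a solution $u$ such that
$|u|\le C_ae^{a\rho^2}$ for every $a>0$. It has polynomial growth if $\ell,\nu$ are bounded and
$h_i$, $f_i(\cdot,0,0)$ have polynomial growth.
\item[ii)] Under (H$_\kappa$), system \eqref{sys} has at most one solution in $\GG_\kappa$.
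\item[iii)] Assume (H$_\kappa$) and (E), and that $h_i,f_i(\cdot,0,0)\in\GG_\kappa$ for all $i$.
Then \eqref{sys} has at most one solution such that $(u^i)^-\in\GG_\kappa$ for all $i$. If moreover
all the costs belong to $\GG_\kappa$, it has at most one solution for which at least one of the
$2m$ functions $(u^i)^+$, $(u^i)^-$ belongs to $\GG_\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion ii) is Proposition \ref{twosided} with $\delta=0$. Applied with the gauge $\kappa(r)=r$,
it shows that all the solutions given by Proposition \ref{exist} are equal, which proves i).

Let $u,v$ be two solutions as in iii), and let $\delta\in(0,T)$. The gauge
$\tilde\kappa(r):=\kappa(3r)$ satisfies \eqref{T}, and (H$_{\tilde\kappa}$) holds. By Proposition
\ref{onesided}, the restrictions of $u$ and $v$ to $[\delta,T]\times\R^k$ belong to
$\GG_{\tilde\kappa}$. They are equal by Proposition \ref{twosided}. Since $\delta$ is arbitrary and
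$u,v$ are continuous, $u=v$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of \cite{HMN}, let $u$ be the solution of polynomial growth which is obtained
there from the system of reflected BSDEs. Let $v\ne u$ be another solution, and let $\kappa$ be any
gauge which satisfies \eqref{T}. Then $v\notin\GG_\kappa$. If (E) holds, then no component of $v$
is bounded from above, or from below, by a function of $\GG_\kappa$.
\end{corollary}

\begin{proof}
The functions $u$, $h_i$, $g_{ij}$ and $f_i(\cdot,0,0)$ belong to $\GG_\kappa$, and (H$_\kappa$)
holds. So Theorem \ref{main} applies.
\end{proof}

\section{Optimality of the assumptions}

We first show that \eqref{T} is necessary, in any dimension and for any operators which satisfy
(E). The examples are built from a front which escapes to infinity at time $T$.

\begin{theorem}\label{sharp}
Let $(b_i,\sigma_i)_{i\in\mi}$ satisfy (H0) and (E), and let $\kappa$ be a gauge such that
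$\int_1^\infty dr/\kappa(r)<\infty$. Take $h=(0,1,\dots,1)$ and $f_j=0$ for $j\ge2$. For a suitable
constant $C_2$, the following holds.
\begin{itemize}
\item[i)] If $f_1=0$, there are continuous costs $g_{ij}\ge1$ in $\GG_\kappa$ for which
\eqref{sys} has two distinct solutions which belong to $\GG_\kappa$ and are bounded from above.
\item[ii)] If $f_1=C_2\kappa(\rho(x))^2y_1$, or if $f_1=-C_2\kappa(\rho(x))|z|$, there are bounded
continuous costs $g_{ij}\ge1$ for which \eqref{sys} has two distinct bounded solutions.
\end{itemize}
In all these examples (H1)--(H3) and (H$_\kappa$) hold.
\end{theorem}

\begin{proof}
Suppose that $\psi\in C^{1,2}([0,T]\times\R^k)$ is non-negative and not identically zero, and that
\begin{equation}\label{psi}
\psi(T,\cdot)=0,\qquad
-\partial_t\psi-\LL_1\psi\le-f_1\big(t,x,(-\psi,1,\dots,1),-\sigma_1^\top D_x\psi\big).
\end{equation}
Take $g_{1j}:=1+\psi$ and let all the other costs be equal to $1$. Then $(0,1,\dots,1)$ is a
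solution. So is $(-\psi,1,\dots,1)$, because its first component is equal to its obstacle and is a
classical supersolution by \eqref{psi}. It remains to construct $\psi$.

Let $\lambda:=T^{-1}\int_2^\infty dr/\kappa(r)$, and let $\gamma$ solve
$\gamma'=\lambda\kappa(\gamma)$, $\gamma(0)=2$. Then $\gamma(t)\uparrow\infty$ as $t\uparrow T$.
For $t<T$ put
\[
K(t):=\kappa(\gamma(t)),\qquad \theta(t,x):=K(t)\big(\rho(x)-\gamma(t)\big),\qquad
\psi_0:=\chi(\theta),\quad\text{where }\chi(a):=\int_0^{a^+}s^2e^{-s}ds ,
\]
and let $\psi_0(T,\cdot):=0$. The function $\psi_0$ vanishes near each point of $\{T\}\times\R^k$.
It is bounded and of class $C^{1,2}$.

On the set $\{\theta>0\}$ we have $\jx\ge\rho>2$, so that $c\le|\sigma_1^\top D_x\rho|\le C$ by (E)
and \eqref{rho}. Since $K'\ge0$ and $\chi''(a)=(2/a-1)\chi'(a)$ for $a>0$, on this set
\[
-\partial_t\psi_0-\LL_1\psi_0\le\chi'(\theta)\Big(CK^2+CK\rho-\frac{cK^2}{\theta}\Big).
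\]
We bound the right-hand side in two ways. First, $K\le\kappa(\rho)$, $\rho\le\kappa(\rho)$ and
$K\chi'(\theta)\le C|\sigma_1^\top D_x\psi_0|$. Secondly, $\rho=\gamma+\theta/K\le K(1+\theta)$,
and the function $\chi'(a)\big(C(2+a)-c/a\big)$ is bounded from above on $(0,\infty)$ and negative
near $0$, hence is at most $C\chi(a)$. So for some $C_2$,
\begin{equation}\label{front}
-\partial_t\psi_0-\LL_1\psi_0\le C_2\kappa(\rho)|\sigma_1^\top D_x\psi_0|,\qquad
-\partial_t\psi_0-\LL_1\psi_0\le C_2K^2\psi_0\le C_2\kappa(\rho)^2\psi_0 .
\end{equation}
Where $\theta\le0$ all these terms vanish. Hence $\psi=\psi_0$ satisfies \eqref{psi} for both
drivers in ii).

For i), take $\psi:=\psi_0\exp\big(C_2\int_0^tK(s)^2ds\big)$ for $t<T$ and $\psi(T,\cdot):=0$. By
\eqref{front}, $-\partial_t\psi-\LL_1\psi\le0$. Where $\psi\ne0$ we have $\gamma(t)<\rho$, and then
\[
\int_0^tK(s)^2ds=\frac1\lambda\int_2^{\gamma(t)}\kappa(r)\,dr\le\frac{\rho\,\kappa(\rho)}{\lambda}.
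\]
Thus $\psi\in\GG_\kappa$.
\end{proof}

Part i) shows that the two sides play different roles in Theorem \ref{main}-iii). A lower bound on
all components gives uniqueness for arbitrary costs. An upper bound on all components, even
together with a two-sided bound on $m-1$ of them, does not.

The next two examples lie within the assumptions of \cite{HMN}. They show that neither \eqref{T}
nor (E) can be removed from Corollary \ref{cor}.

\begin{proposition}
Let $k=d=1$, $f_i=0$, $h_i=0$ and $g_{ij}=1$, so that $0$ is a solution of \eqref{sys}.
\begin{itemize}
\item[i)] Let $\alpha\in[0,1]$, $\sigma_i=\jx^\alpha$ and $b_i=\frac\alpha2x\jx^{2\alpha-2}$. If
the gauge $\kappa$ does not satisfy \eqref{T}, there is a non-zero solution in $\GG_\kappa$.
\item[ii)] There is a bounded continuous function $\sigma$, Lipschitz in $x$ uniformly in $t$ and
positive for $t<T$, such that for $\sigma_i=\sigma$ and $b_i=0$ there is a non-zero solution with
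non-negative components.
\end{itemize}
\end{proposition}

\begin{proof}
If $U$ solves $\partial_tU+\LL_1U=0$ with $U(T,\cdot)=0$, then $(U,\dots,U)$ solves \eqref{sys}.

i) In the variable $\xi:=\int_0^x\langle r\rangle^{-\alpha}dr$ we have
$\LL_1=\frac12\partial^2_{\xi\xi}$. Also $|\xi|\le\rho$, because
$|\xi|-(\rho-1)\le\int_0^\infty(1-r/\langle r\rangle)dr=1$. Since \eqref{T} fails, T\"acklind's
theorem \cite{Ta} provides a non-zero classical solution of
$\partial_tU+\frac12\partial_{\xi\xi}^2U=0$ on $[0,T]\times\R$, with $U(T,\cdot)=0$ and
$|U|\le C\exp\big(C|\xi|\,\kappa(\max\{|\xi|,1\})\big)$. It belongs to $\GG_\kappa$.

ii) For $t<T$ put $s:=(T-t)/T$, $p:=e^x$, $q:=s^{-4}e^{-x}$, $N:=(p+q)^2+p-q$ and
\[
U:=e^{p-q},\qquad \sigma:=\Big(\frac{8q}{TsN}\Big)^{1/2}.
\]
Let $U=\sigma=0$ at $t=T$. Since $p+q\ge2s^{-2}\ge2$, we have $N\ge\frac12(p+q)^2$ and
$|\partial_xN|\le5N$. Hence $\sigma^2\le8s/T$ and $|\partial_x\sigma|\le3\sigma$, so $\sigma$ has
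the stated properties. The function $U$ is continuous on $[0,T]\times\R$. Finally
$\partial_tU=-4qU/(Ts)$ and $\partial^2_{xx}U=NU$, which gives
$\partial_tU+\frac12\sigma^2\partial^2_{xx}U=0$.
\end{proof}

\begin{remark}
In (H4), neither of the two conditions $o(\rho^2)$ can be relaxed to $O(\rho^2)$ if the horizon is
to be arbitrary. Take the operator, the costs and the variable $\xi$ of part i) above, and write
$\tau=T-t$. For the data $f_i=0$, $h_i=e^{\eps\xi^2}$, and for the data
$f_i=\frac12\eps^2\xi^2y_i$, $h_i=1$, a solution near $t=T$ is given respectively by
\[
u^i=(1-2\eps\tau)^{-1/2}\exp\Big(\frac{\eps\xi^2}{1-2\eps\tau}\Big)
\qquad\text{and}\qquad
u^i=(\cos\eps\tau)^{-1/2}\exp\Big(\frac{\eps\xi^2}{2}\tan\eps\tau\Big).
\]
These functions blow up at $\tau=1/(2\eps)$ and $\tau=\pi/(2\eps)$. Let $\kappa$ satisfy \eqref{T}.
By Theorem \ref{main}-iii), applied on shorter intervals, any solution which is bounded on one side
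by a function of $\GG_\kappa$ coincides with them until that time. For larger $T$ there is
therefore no such solution.
\end{remark}

\end{document}
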